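\documentclass[3p, authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,paralist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\lp}{\operatorname{lp}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}
\title{On semi-infinite polynomial systems in $\RR^m$ whose semidefinite
approximations require size $\eps^{-\Omega(m)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large an approximate semidefinite representation of a compact
convex set
\[
\K=\{x\in\RR^m\mid p(x,y)\ge 0,\ \ \forall y\in S\subseteq\RR^n\}
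\]
must be, where $p$ is a polynomial and $S$ is semialgebraic. Every convex body
in $\RR^m$ is within $\eps$ of a polytope with $O(\eps^{-(m-1)/2})$ facets. We
prove that, in the worst case, semialgebraicity, auxiliary variables and matrix
inequalities together improve this exponent by at most a constant factor. For
every sufficiently large $m$ we construct a set $\K$, with $p$ affine in $x$ and
quartic in $y$ and with $S$ a polytope, whose $\eps$-approximate semidefinite
representations have size at least $\eps^{-cm}$ for all sufficiently small
$\eps$. The constant $c>0$ is absolute. For s.o.s-convex systems with a compact
index set and a Slater point, it follows that the worst-case exponent has order
$\min\{m,n\}$ when $m$ and $n$ are large. The same method gives spectrahedra in
$\RR^m$ whose lifted polyhedral approximations require size $\eps^{-cm}$.
\end{abstract}
\end{frontmatter}

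\section{Introduction}

Let $p\in\RR[x_1,\ldots,x_m,y_1,\ldots,y_n]$, and let the \emph{index set}
$S\subseteq\RR^n$ be compact and basic semialgebraic. Suppose that $-p(\cdot,y)$
is convex for each $y\in S$. Then
\begin{equation}\label{eq:K}
\K:=\{x\in\RR^m\mid p(x,y)\ge 0,\ \ \forall y\in S\}
\end{equation}
is a closed convex semialgebraic set. Throughout, $\K$ is compact.

A set $\Lambda\subseteq\RR^m$ has a \emph{semidefinite representation of size
$r$} if
\begin{equation}\label{eq:sdr}
\Lambda=\{x\mid \exists u\in\RR^l,\ (x,u)\in\mathcal H,\
\mathcal M(x,u)\succeq0\},
\end{equation}
where $\mathcal H$ is an affine subspace and $\mathcal M$ is an affine map into
the symmetric $r\times r$ matrices. The number $l$ and the real coefficients are
unrestricted. Several matrix inequalities count as one block diagonal
inequality. We call $\Lambda$ an \emph{$\eps$-approximation} of $\K$ if
\[
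\K\subseteq\Lambda+\eps\B\quad\text{and}\quad\Lambda\subseteq\K+\eps\B,
\]
where $\B$ is the closed unit ball. Let $\sd(\K,\eps)$ be the least size of an
$\eps$-approximation. Let $\lp(\K,\eps)$ be the least size when $\mathcal M$ must
be diagonal, which is the case of linear programming.

Exact representations exist under s.o.s-convexity or curvature hypotheses
\citep{HN09,HN10,Sch25}, but not for all convex semialgebraic sets
\citep{Sch18}. One therefore looks for approximations. \citet{Las09a}
constructed them for convex hulls of compact basic semialgebraic sets.
\citet{GS}, whose paper is our starting point, constructed a hierarchy with two
indices for \eqref{eq:K}. It converges under Slater and Archimedean conditions,
and it is exact for s.o.s-convex systems over an interval. These results leave
open how small an approximation of given accuracy can be.

There are two benchmarks. Every convex body in $\RR^m$ satisfies
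$\lp(\K,\eps)=O(\eps^{-(m-1)/2})$ by \citet{Dud} and \citet{BI}. This uses
neither algebraic structure nor auxiliary variables. For the Euclidean ball,
\citet{BN} achieved size $O(m\log(1/\eps))$. We ask which of these describes the
worst semialgebraic set.

Lower bounds for approximate extended formulations were proved by \citet{BFPS}
for linear programs and by \citet{LRS} for semidefinite programs. Their hard
instances are polytopes of growing dimension, and for a fixed polytope the size
stays bounded as $\eps\to0$. Related bounds concern approximations of the
positive semidefinite cone by polytopes or small blocks \citep{Faw18,SP}, and of
the set of separable states \citep{HNW,GHR}. In fixed dimension, the
obstructions of \citet{Sch18} and \citet{Faw21} rule out exact representations
but give no rate. We know of no earlier lower bound for a fixed semialgebraic set
in which the exponent of $1/\eps$ is linear in the ambient dimension.

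Our results are as follows. We may take $c=10^{-6}$ and $m_0=10^6$; these values
are not optimized.
\begin{enumerate}[(i)]
\item For each $m\ge m_0$ there is a polytope $S\subseteq\RR^m$ such that
\[
\K=\Big\{x\in\RR^m\ \Big|\ 1+\sum_{i=1}^m x_i(y_i^4-1)\ge0,\ \ \forall y\in S\Big\}
\]
is compact and $\sd(\K,\eps)\ge\eps^{-cm}$ for all sufficiently small $\eps$
(Theorem \ref{th:main}). Thus the worst-case exponent for convex semialgebraic
bodies has the same order as the bound for arbitrary convex bodies.
\item For each $m\ge m_0$ there is a compact spectrahedron in $\RR^m$, defined by
a matrix inequality of size at most $m$, with $\lp(\K,\eps)\ge\eps^{-cm}$ for all
sufficiently small $\eps$ (Theorem \ref{th:lp}).
\item For s.o.s-convex systems with a Slater point and $m,n\ge m_0$, the
worst-case exponent lies between $c\min\{m,n\}$ and $\min\{m,n\}$ (Theorem
\ref{th:sos}).
\end{enumerate}

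The familiar non-representable sets cannot give (i). A base of the cone of all
quartics nonnegative on an $n$-dimensional box has dimension about $n^4/24$, and
discretization approximates it with size $O(\eps^{-n})$. Its exponent is
therefore $O(m^{1/4})$. We need a space of only $O(n)$ quartics in $n$ variables
that is still hard. We obtain it by hiding the arguments of a nonnegative form
that is not a sum of squares, in the manner of secret sharing.

Section \ref{sec:pre} collects standard tools. Section \ref{sec:main} contains
the construction and the lower bounds. Section \ref{sec:sdp} gives the
consequences for SDP relaxations.

\section{Notation and Preliminaries}\label{sec:pre}

We write $\RR[\zeta]_k$ for the univariate polynomials of degree at most $k$, and
$\mathbb S^r_+$ for the positive semidefinite $r\times r$ matrices. For symmetric
matrices, $\langle A,B\rangle=\tr(AB)$. The operator and Frobenius norms are
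$\|\cdot\|$ and $\|\cdot\|_F$. Each finite-dimensional space has fixed
coordinates, and hence a Euclidean norm, a Lebesgue measure and a unit cube of
volume one. The Fourier transform is $\hat f(\xi)=\int f(z)\exp(-\mathrm
i\,\xi(z))\,dz$. For a function $f$ on a space of dimension $D$, a subscript $h$
or $R$ denotes dilation: $f_h(z)=h^{-D}f(z/h)$.

The quartic form
\begin{equation}\label{eq:CL}
\sigma_1^2\sigma_2^2+\sigma_2^2\sigma_3^2+\sigma_3^2\sigma_1^2+\sigma_4^4
-4\sigma_1\sigma_2\sigma_3\sigma_4
\end{equation}
is nonnegative but is not a sum of squares (s.o.s), see \citet{CL}. The cone of
s.o.s polynomials of bounded degree is closed.

\begin{theorem}[\citealp{Dud,BI}]\label{th:dudley}
Every nonempty compact convex set $\K\subseteq\RR^m$ satisfies
$\lp(\K,\eps)=O(\eps^{-(m-1)/2})$ as $\eps\to0$.
\end{theorem}

The next lemma is a version of the factorization theorem of \citet{Yan} and
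\citet{GPT}.

\begin{lemma}\label{lem:fact}
Let $\K$ be compact and convex. Let $(x_\alpha)$ be a semialgebraic family of
points of $\K$. Let $(L_\beta)$ be a semialgebraic family of affine functions
that are nonnegative on $\K$ and satisfy $|\nabla L_\beta|\le C$. Put
$r=\sd(\K,\eps)+1$. Then there are semialgebraic maps $A_1,A_2$ into $\mathbb
S^r_+$ with
\[
|\langle A_1(\alpha),A_2(\beta)\rangle-L_\beta(x_\alpha)|\le2C\eps
\quad\text{for all }\alpha,\beta.
\]
For $r=\lp(\K,\eps)+1$, the same holds with diagonal matrices.
\end{lemma}

\begin{proof}
Take an $\eps$-approximation \eqref{eq:sdr} of least size, and let $\mathcal F$
be its set of feasible pairs $(x,u)$. The range of $\mathcal M$ at a relative
interior point of $\mathcal F$ contains its range at every point of $\mathcal F$,
hence at every point of the affine hull of $\mathcal F$. Compressed to this
range, the inequality is strictly feasible on that affine hull. Since
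$L_\beta+C\eps\ge0$ on $\Lambda$, conic duality gives $Y_\beta\succeq0$ and
$c_\beta\ge0$ with
\[
L_\beta(x)+C\eps=\langle\mathcal M(x,u),Y_\beta\rangle+c_\beta
\quad\text{on }\mathcal F.
\]
If $\mathcal M$ is diagonal, replace $Y_\beta$ by its diagonal. Choose
$(x'_\alpha,u_\alpha)\in\mathcal F$ with $|x'_\alpha-x_\alpha|\le\eps$, and put
$A_1=\mathcal M(x'_\alpha,u_\alpha)\oplus1$ and $A_2=Y_\beta\oplus c_\beta$.
Semialgebraic choice makes both maps semialgebraic.
\end{proof}

We also need a rescaling of the kind used by \citet{BDP}.

\begin{lemma}\label{lem:scale}
Let $A,B$ be Borel maps into $\mathbb S^r_+$ with
$\langle A(v),B(v')\rangle\le C$ for all $v,v'$. Without changing these inner
products, one can arrange that $\tr A\le r$ and $\tr B\le C$. Diagonal matrices
remain diagonal.
\end{lemma}

\begin{proof}
Compress all matrices to the span of the ranges of the $B(v')$. A finite sum of
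the $B(v')$ is now positive definite, so $A$ is bounded. Next compress to the
span of the ranges of the $A(v)$. Let $A_*\succ0$ maximize the determinant on the
closed convex hull of the $A(v)$. Optimality gives $\tr(A_*^{-1}A(v))\le r$, and
clearly $\langle A_*,B(v')\rangle\le C$. Use $A_*^{-1/2}AA_*^{-1/2}$ and
$A_*^{1/2}BA_*^{1/2}$, padded with zeros.
\end{proof}

The last tool is a continuous analogue of the extractor property of the inner
product \citep{CG}.

\begin{lemma}\label{lem:osc}
Let $\Omega,\Omega'$ be bounded boxes. Let $\Gamma(w,a)$ be a bilinear form with
at least $\rho$ singular values not smaller than $c_1/h$, where $c_1,h>0$. Then
\[
\int_{\Omega'}\Big|\int_\Omega f(w)\exp(\mathrm i\,\Gamma(w,a))\,dw\Big|^2da
\le Ch^\rho\int_\Omega|f|^2,
\]
where $C$ depends only on $\Omega,\Omega',\rho$ and $c_1$.
\end{lemma}

\begin{proof}
In suitable orthonormal coordinates, $\Gamma=\sum_l\gamma_lw_la_l$ with
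$\gamma_1,\ldots,\gamma_\rho\ge c_1/h$. Apply Plancherel's theorem in the first
$\rho$ coordinates and the Cauchy--Schwarz inequality in the others.
\end{proof}

\section{Approximate semidefinite representations of $\K$}\label{sec:main}

We treat two cases together.
\begin{itemize}
\item \emph{Semidefinite case}: $d=4$, the form $q$ is \eqref{eq:CL}, and
matrices are symmetric.
\item \emph{Linear case}: $d=2$, $q(\sigma)=|\sigma|^2$ on $\RR^4$, and matrices
are diagonal.
\end{itemize}

\subsection{A hidden linear form}

Fix an integer $k\ge1$ and put
\[
J=8k+4,\qquad W=\RR[\zeta]_k\times\RR^J,\qquad Z=\RR[\zeta]_{2k}\times\RR^J.
\]
Multiplying the polynomials, and multiplying the vectors entrywise, defines a
bilinear map $W\times W\to Z$, written $(w,a)\mapsto wa$. For $\xi\in Z^*$, let
$\rank\xi$ be the rank of the bilinear form $\xi(wa)$.

For $z=(g,z_1,\ldots,z_J)\in Z$, set $z_0=0$ and define
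\[
\psi_j(z)=z_j-z_{j-1}-g(j-1)\quad(1\le j\le J),\qquad U=\bigcap_j\ker\psi_j .
\]
Write $\Delta G(\zeta)=G(\zeta+1)-G(\zeta)$. Each element of $U$ has a unique
expression
\[
z_G=(\Delta G,G(1),\ldots,G(J)),\qquad G\in\RR[\zeta]_{2k+1},\quad G(0)=0.
\]
Define a linear form on $U$ by $\phi(z_G)=G(1/2)$. Let $U_0\subseteq U$ be its
kernel, and fix $e\in U$ with $\phi(e)=1$.

The forms $z_j$ and $\psi_j$ have rank at most three. On $U$, polynomials in
$\phi$ can be expressed through the $z_j$ one index at a time. Indeed,
$q(G_1,\ldots,G_4)$ has degree at most $J$ and vanishes at $0$. Lagrange
interpolation at $0,1,\ldots,J$ therefore gives real numbers $\lambda_j$ such
that
\begin{equation}\label{eq:mult}
q\big(\phi(z^1),\ldots,\phi(z^4)\big)=\sum_{j=1}^J\lambda_j\,q(z^1_j,\ldots,z^4_j)
\qquad\text{for } z^1,\ldots,z^4\in U.
\end{equation}
On the other hand, no linear form of small rank approximates $\phi$ on $U$.

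\begin{lemma}\label{lem:hidden}
There is $C_0=C_0(k)\ge1$ such that every $\xi\in Z^*$ with $\rank\xi\le k/2$
satisfies
\[
|\xi(e)|\le C_0\,\big|\xi|_{U_0}\big|.
\]
\end{lemma}

\begin{proof}
Otherwise there are $\xi_\nu$ of rank at most $k/2$ with $\xi_\nu|_U\to\phi$.
After passing to a subsequence, write
\[
\xi_\nu(z)=H_\nu(g)+\sum_{j\in I}c_{\nu j}z_j,\qquad c_{\nu j}\ne0,
\]
where the set $I$ and the rank $\rho$ of the form $H_\nu(ab)$ on $\RR[\zeta]_k$
do not depend on $\nu$. Then $\rho+|I|\le k/2$. The kernel of that form has
codimension $\rho$. Hence there is a nonzero $f_\nu\in\RR[\zeta]_\rho$ with
\[
H_\nu(f_\nu b)=0\quad\text{for all } b\in\RR[\zeta]_k .
\]

We may assume that $\deg f_\nu$ is constant and that each root converges in
$\mathbb C\cup\{\infty\}$. After scaling, $f_\nu=u_\nu v_\nu$, where $u_\nu$ is
monic with convergent roots and $v_\nu\to1$. The monic polynomials
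\[
\Pi_\nu(\zeta)=u_\nu(\zeta)\,u_\nu(\zeta-1)\,\zeta\,(\zeta-\tfrac12)
\prod_{j\in I}(\zeta-j)
\]
converge. Choose an open disc $D$ with centre $1/2$ and radius less than $1/2$
such that the limit has no root on the boundary of $D+\mathbb Z$. Factor
$\Pi_\nu=\Pi_\nu^1\Pi_\nu^0$ into monic polynomials whose roots lie inside and
outside $D+\mathbb Z$, respectively. These factors converge to coprime
polynomials. For large $\nu$, all the factors introduced here are real.

By the Chinese remainder theorem, for large $\nu$ the congruences
\[
G_\nu\equiv1\pmod{\Pi^1_\nu},\qquad
G_\nu\equiv0\pmod{\Pi^0_\nu(\zeta)\,v_\nu(\zeta)\,v_\nu(\zeta-1)}
\]
have a unique solution of degree less than the sum of the degrees of the moduli.
Thus $\deg G_\nu\le2\rho+|I|+1\le k+1$. This solution is the second modulus times
its inverse modulo $\Pi^1_\nu$. The two moduli have coprime limits and
$\Pi_\nu^1$ is monic, so $G_\nu$ converges to a polynomial $G$.

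We have $G_\nu(1/2)=1$ and $G_\nu(j)=0$ for $j\in I\cup\{0\}$. Let $\theta$ be a
root of $f_\nu$ of multiplicity $\mu$. Since $D+\mathbb Z$ is periodic, one of
$G_\nu$ and $G_\nu-1$ vanishes to order at least $\mu$ at both $\theta$ and
$\theta+1$. Hence $f_\nu$ divides $\Delta G_\nu$, and the quotient has degree at
most $k$. It follows that $\xi_\nu(z_{G_\nu})=0$. But
$\xi_\nu(z_{G_\nu})\to\phi(z_G)=1$, a contradiction.
\end{proof}

Identity \eqref{eq:mult} is the multiplicative property of the secret sharing
scheme of \citet{Sha}; see \citet{CDM}. Hiding the secret from the intermediate
values of a computation as well is the idea behind private circuits
\citep{ISW,GJR}. Here the difference operator $\Delta$ achieves this with $O(k)$
checks $\psi_j$ of bounded rank.

For $\eta,M>0$ and $z=(z^1,\ldots,z^4)\in Z^4$, define
\begin{equation}\label{eq:Q}
Q(z)=\sum_{j=1}^J\Big(\lambda_j\,q(z^1_j,\ldots,z^4_j)
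+\eta\sum_{i=1}^4(z^i_j)^d+M\sum_{i=1}^4\psi_j(z^i)^d\Big).
\end{equation}
The entries $z_1,\ldots,z_J$ determine an element of $U$. So \eqref{eq:mult}
shows that $Q$ is positive on $U^4\setminus\{0\}$. By compactness of the unit
sphere, for each $\eta>0$ the form $Q$ is positive definite once $M$ is large.

For $w\in W$ and $a\in W^4$, write $wa=(wa^1,\ldots,wa^4)\in Z^4$. Consider
\[
v=(s,w,w')\in V\subseteq Z^4\times W\times W,\qquad
v'=(t,a,a')\in V'\subseteq Z^4\times W^4\times W^4 .
\]
The boxes $V,V'$ are defined as follows. The variables $w,w',a,a'$ range over
unit cubes. The variables $s,t$ range over a cube that contains all points
$z\pm wa$ with $|z|\le2$. Put
\begin{equation}\label{eq:P}
P_{v'}(v)=Q(s-t+wa+w'a').
\end{equation}
Each $P_{v'}$ is a nonzero, globally nonnegative polynomial of degree at most $d$
in $N:=\dim V=58k+30$ variables.

\begin{lemma}\label{lem:dim}
All the $P_{v'}$ lie in one linear space $\mathcal E$ of dimension at most
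$1530J$. This space contains the constants and is spanned by $d$-th powers of
affine functions of $v$.
\end{lemma}

\begin{proof}
Fix $j$ and substitute $z=s-t+wa+w'a'$ in \eqref{eq:Q}. The first two terms
become polynomials in the six linear forms $s^1_j,\ldots,s^4_j,w_j,w'_j$. The
term $\psi_j(z^i)^d$ becomes a polynomial in seven linear forms. These are
$\psi_j(s^i)$, the entries $j$ and $j-1$ of $w$ and $w'$, and the values at $j-1$
of the polynomial parts of $w$ and $w'$. None of these forms depends on $v'$.

Let $\mathcal E$ be the sum of the spaces of all polynomials of degree at most
$d$ in each of these lists. Its dimension is at most
$J\big(\binom{10}{4}+4\binom{11}{4}\big)=1530J$. Each summand is spanned by
$d$-th powers of affine functions.
\end{proof}

\subsection{Products of positive semidefinite matrix polynomials}

In this subsection $\B$ is the unit ball of $\RR^4$. Let $\mathcal C$ be the set
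of polynomials $\langle T(\sigma),T'(\tau)\rangle$, where $T$ and $T'$ are matrix
polynomials of degree at most $d$, of any common size, that are positive
semidefinite on $\B$.

The Taylor expansion argument in the next proof follows \citet{Sch18}. The
additional point is that the conclusion is uniform in the matrix size. To obtain
this, we split $T$ into a smooth square and a small positive semidefinite
remainder. A splitting with a similar purpose is used on the Boolean cube in
\citet{BInd}.

\begin{lemma}\label{lem:local}
In the uniform norm on $\B\times\B$, the polynomial $q(\sigma-\tau)$ has positive
distance $\delta$ from $\mathcal C$.
\end{lemma}

\begin{proof}
\emph{Linear case.} By compactness there is $c_1>0$ such that
$\int_\B fg\ge c_1\int_\B f\int_\B g$ for all quadratic polynomials $f,g$ that
are nonnegative on $\B$. So every $\kappa$ in the closure of $\mathcal C$
satisfies $\int_\B\kappa(\sigma,\sigma)\,d\sigma\ge c_1\iint\kappa$. This fails
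for $|\sigma-\tau|^2$.

\emph{Semidefinite case.} Suppose that
$\kappa_\nu=\langle T_\nu,T'_\nu\rangle$ converges to $q(\sigma-\tau)$. Compress
to the range of the mean of $T_\nu$ over $\B$, and apply inverse congruences to
the two factors so that this mean is the identity. Then $\tr T'_\nu(\tau)$ is the
mean of $\kappa_\nu(\cdot,\tau)$, so it is uniformly bounded on $\B$. For a unit
vector $u$, the polynomial $u^{\mathsf T}T_\nu u$ is nonnegative on $\B$ and has
mean one. By equivalence of norms, the coefficients of $T_\nu$ are uniformly
bounded in operator norm.

Fix $\gamma\in(0,1)$. Below, $C$ is independent of $\nu$ and $\gamma$, and
$C_\gamma$ is independent of $\nu$. On $\B$ put
\[
H_\nu=T_\nu(T_\nu+\gamma I)^{-1/2},\qquad
E_\nu=\gamma T_\nu(T_\nu+\gamma I)^{-1}.
\]
Then $T_\nu=H_\nu^2+E_\nu$, with $0\preceq E_\nu\preceq T_\nu$ and
$E_\nu\preceq\gamma I$.

Fix $\sigma$ in the interior of $\B$. The polynomials
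$\tau\mapsto\langle E_\nu(\sigma),T'_\nu(\tau)\rangle$ have degree at most four.
On $\B$ they lie between $0$ and $\min\{\kappa_\nu(\sigma,\tau),C\gamma\}$. Any
subsequential limit therefore vanishes to order four at $\tau=\sigma$. It is thus
a quartic form in $\tau-\sigma$ with coefficients $O(\gamma)$. Evaluating at
$\tau=0$ gives
\begin{equation}\label{eq:rem}
\limsup_\nu\,\langle E_\nu(\sigma),T'_\nu(0)\rangle\le C\gamma|\sigma|^4 .
\end{equation}

Put $F_\nu(\sigma)=H_\nu(\sigma)T'_\nu(0)^{1/2}$, so that
\[
\|F_\nu(\sigma)\|_F^2=\kappa_\nu(\sigma,0)-\langle E_\nu(\sigma),T'_\nu(0)\rangle .
\]
The formula $X^{-1/2}=\frac2\pi\int_0^\infty(X+u^2I)^{-1}du$ shows that the
derivatives of $H_\nu$ of order at most three have operator norm at most
$C_\gamma$. Since $\tr T'_\nu(0)\le C$, those of $F_\nu$ have Frobenius norm at
most $C_\gamma$.

Take the squared Frobenius norm of the quadratic Taylor polynomial of $F_\nu$ at
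$0$. It is s.o.s, has degree at most four, and has bounded coefficients. A
subsequence converges to an s.o.s polynomial $g$. By \eqref{eq:rem} and Taylor's
theorem,
\[
\sqrt{\max\{q(\sigma)-C\gamma|\sigma|^4,0\}}-C_\gamma|\sigma|^3
\le\sqrt{g(\sigma)}\le\sqrt{q(\sigma)}+C_\gamma|\sigma|^3
\qquad(|\sigma|<1).
\]
The upper bound shows that $g$ is a quartic form. Letting $\sigma\to0$ along rays
gives $q-C\gamma|\sigma|^4\le g\le q$. Since $\gamma$ is arbitrary, $q$ is a
limit of s.o.s quartics. Hence $q$ is s.o.s, a contradiction.
\end{proof}

\subsection{Lower bounds for factorizations}

We now show that a small factorization of \eqref{eq:P} can be averaged into one
that contradicts Lemma \ref{lem:local}.

\begin{prop}\label{prop:main}
For each $k\ge1$ there are $\eta,M,\eps_0>0$ such that $Q$ is positive definite
and the following holds. Let $0<\eps<\eps_0$. Let $A:V\to\mathbb S^r_+$ and
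$B:V'\to\mathbb S^r_+$ be Borel maps, diagonal in the linear case, with
\[
|\langle A(v),B(v')\rangle-P_{v'}(v)|\le\eps\quad\text{on }V\times V'.
\]
Then $r>\eps^{1-k/20}$.
\end{prop}

\begin{proof}
\emph{Step 1: choice of constants.} Fix a real Schwartz function $\varphi$ on
$\RR^4$ with $\hat\varphi=1$ on the unit ball. Let $R\ge1$ be a large absolute
constant, to be specified in Step 4. Put $L=3C_0R$.

Let $n_1$ and $n_2$ be independent random vectors in $Z^4$ and $U_0^4$,
respectively. Choose them with Schwartz densities $\varrho^{(1)},\varrho^{(2)}$
whose Fourier transforms are supported in the unit balls. Such densities are
obtained by normalizing the squared modulus of the inverse Fourier transform of a
bump function. For $\theta>0$, the vector $\mathsf n=\theta n_1+Ln_2$ has a
Schwartz density $\varrho$ on $Z^4$, with
\begin{equation}\label{eq:rho}
\hat\varrho(\xi)=\hat\varrho^{(1)}(\theta\xi)\,\hat\varrho^{(2)}(L\,\xi|_{U_0^4}).
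\end{equation}

Let $\mathsf n'$ be an independent copy of $\mathsf n$. For $\sigma\in\RR^4$
write $\sigma e=(\sigma_1e,\ldots,\sigma_4e)$, and define
\[
\tilde q(\sigma)=\mathbb E\,Q(\sigma e-\mathsf n+\mathsf n').
\]
The coefficients of $\tilde q$ depend continuously on $\theta\ge0$. At $\theta=0$
the argument of $Q$ lies in $U^4$, and its $\phi$-values are
$\sigma_1,\ldots,\sigma_4$. By \eqref{eq:mult}, the difference $\tilde q-q$ is
then $\eta$ times a polynomial that does not depend on $\eta$ or $M$.

We choose $\eta$ small, then $M$ so large that $Q$ is positive definite, and then
$\theta>0$ small. In this way we arrange that
\begin{equation}\label{eq:qt}
|\tilde q(\sigma)-q(\sigma)|\le\delta/3\qquad(|\sigma|\le2).
\end{equation}
In particular, the coefficients of $\tilde q$ are bounded by an absolute
constant.

Put $h=\eps^{1/5}$. Suppose, for a sequence $\eps\to0$, that there are
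factorizations with
\begin{equation}\label{eq:r}
r\le\eps^{1-k/20}=h^{5-k/4}.
\end{equation}
From now on, $C$ and the implied constants may depend on all the choices above,
but not on $h$ or $r$. The constants $C_1,C_2,C_3$ will be absolute and
independent of $R$.

\emph{Step 2: averaging.} By Lemma \ref{lem:scale} we may assume that
$\tr A\le r$ and $\tr B\le C$. Extend $A$ and $B$ by zero. For fixed $a$ and $w'$
in their unit cubes, define functions on $Z^4$ by
\[
\mathcal A(z)=\int A(z-wa,w,w')\,dw,\qquad
\mathcal B(z')=\int B(z'+w'a',a,a')\,da',
\]
where the integrals are over unit cubes. The bilinear terms in \eqref{eq:P}
cancel. Hence
\begin{equation}\label{eq:AB}
\begin{aligned}
0\le\langle\mathcal A(z),\mathcal B(z')\rangle&\le Q(z-z')+\eps
&&\text{for all }z,z',\\
\langle\mathcal A(z),\mathcal B(z')\rangle&\ge Q(z-z')-\eps
&&\text{if }|z|,|z'|\le2.
\end{aligned}
\end{equation}
For $b$ in the unit ball of $Z^4$ and $\sigma,\tau\in\RR^4$, put
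\[
X(\sigma)=(\mathcal A*\varrho_h)(b+h\sigma e),\qquad
Y(\tau)=h^{-d}(\mathcal B*\varrho_h)(b+h\tau e).
\]
These matrices are positive semidefinite, with $\tr X\le r$ and
$\tr Y\le Ch^{-d}$. The form $Q$ is homogeneous of degree $d$, and
$\eps h^{-d}\le h$. So \eqref{eq:AB} gives
\begin{equation}\label{eq:growth}
\langle X(\sigma),Y(\tau)\rangle\le\tilde q(\sigma-\tau)+h
\le C_1(1+|\sigma|^d+|\tau|^d)\qquad\text{for all }\sigma,\tau.
\end{equation}
Since $\varrho$ decays rapidly, \eqref{eq:AB} also gives
\begin{equation}\label{eq:lim}
\langle X(\sigma),Y(\tau)\rangle=\tilde q(\sigma-\tau)+o(1)
\qquad\text{on }\B\times\B,
\end{equation}
uniformly in $\sigma,\tau,a,w',b$.

\emph{Step 3: the high frequencies of $X$ and $Y$ are small.} For
$\xi=(\xi^1,\ldots,\xi^4)\in(Z^*)^4$, write $\xi(e)=(\xi^1(e),\ldots,\xi^4(e))$.
Define a Schwartz function $\chi$ on $Z^4$ by
\[
\hat\chi(\xi)=\hat\varrho(\xi)\big(1-\hat\varphi(R\,\xi(e))\big).
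\]
Then
\begin{equation}\label{eq:hi}
\begin{aligned}
(X-X*\varphi_R)(\sigma)&=(\mathcal A*\chi_h)(b+h\sigma e),\\
(Y-Y*\varphi_R)(\tau)&=h^{-d}(\mathcal B*\chi_h)(b+h\tau e).
\end{aligned}
\end{equation}

By \eqref{eq:rho}, the support of $\hat\chi$ is compact. At each of its points,
some index $i$ satisfies
\[
|\xi^i(e)|\ge\frac1{2R}>\frac{C_0}{L}\ge C_0\,\big|\xi^i|_{U_0}\big|.
\]
Lemma \ref{lem:hidden} gives $\rank\xi^i>k/2$. Thus the bilinear form $\xi(wa)$
on $W\times W^4$ has rank at least $\rho:=\lfloor k/2\rfloor+1$. By compactness,
its $\rho$-th singular value is bounded away from zero on the support of
$\hat\chi$.

Let $\hat A$ be the Fourier transform of $A$ in the variable $s$. Then
\[
\hat{\mathcal A}(\xi)=\int\hat A(\xi,w,w')\exp(-\mathrm i\,\xi(wa))\,dw .
\]
Apply Lemma \ref{lem:osc} entrywise for each $\xi$ with $\hat\chi(h\xi)\ne0$, and
use Plancherel's theorem. For each $w'$ we obtain
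\[
\iint\|\mathcal A*\chi_h\|_F^2\,dz\,da
\le Ch^\rho\iint\|A\|_F^2\,ds\,dw\le Ch^{k/2}r^2 .
\]
The transposed bilinear form has the same singular values. So, for each $a$,
\[
\iint\|\mathcal B*\chi_h\|_F^2\,dz\,dw'\le Ch^{k/2}.
\]

We pass to uniform bounds by choosing $b$ well. Take a Schwartz function $\kappa$
with $\hat\kappa=1$ on the support of $\hat\chi$. The function
$\kappa^*(z)=\sup_{\sigma\in\B}|\kappa(z+\sigma e)|$ is integrable. For
$F=\mathcal A*\chi_h$ or $F=\mathcal B*\chi_h$ we have $F=F*\kappa_h$, and hence
\[
\sup_{\sigma\in\B}\|F(b+h\sigma e)\|_F\le(\|F\|_F*\kappa^*_h)(b).
\]
By Young's inequality, the $L^2$ norm in $b$ of the right side is at most a
constant times the $L^2$ norm of $F$. We can therefore choose $a,w',b$ so that,
by \eqref{eq:hi}, both of the following hold:
\begin{equation}\label{eq:ab}
\alpha:=\sup_\B\|X-X*\varphi_R\|\le Crh^{k/4},\qquad
\beta:=\sup_\B\|Y-Y*\varphi_R\|\le Ch^{k/4-d}.
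\end{equation}

\emph{Step 4: passage to matrix polynomials.} Let
$\omega(\sigma)=(1+|\sigma|)^{-9}$, and put
\[
\bar X=\int X\omega_R,\qquad\bar Y=\int Y\omega_R .
\]
For $\sigma\in\B$, the derivatives of order $d+1$ of $\varphi_R(\sigma-\sigma')$
are bounded by an absolute constant times $R^{-d-1}\omega_R(\sigma')$. Let $T_X$
be the Taylor polynomial of degree $d$ of $X*\varphi_R$ at $0$. Because
$X\succeq0$, Taylor's theorem gives a bound in the semidefinite order:
\[
-D_X\preceq X-T_X\preceq D_X\quad\text{on }\B,\qquad
D_X:=C_2R^{-d-1}\bar X+\alpha I.
\]
Define $T_Y$ and $D_Y:=C_2R^{-d-1}\bar Y+\beta I$ in the same way. The matrix
polynomials $T=T_X+D_X$ and $T'=T_Y+D_Y$ satisfy
\[
0\preceq X\preceq T\preceq X+2D_X,\qquad
0\preceq Y\preceq T'\preceq Y+2D_Y\qquad\text{on }\B.
\]
They are diagonal in the linear case. Hence
$\langle T(\sigma),T'(\tau)\rangle$ belongs to $\mathcal C$, and on $\B\times\B$
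\begin{equation}\label{eq:err}
0\le\langle T,T'\rangle-\langle X,Y\rangle
\le2\langle D_X,Y\rangle+2\langle X,D_Y\rangle+4\langle D_X,D_Y\rangle .
\end{equation}

By \eqref{eq:growth}, each of $\langle\bar X,Y\rangle$, $\langle X,\bar Y\rangle$
and $\langle\bar X,\bar Y\rangle$ is at most an absolute constant times $R^d$. So
the terms of \eqref{eq:err} that contain neither $\alpha$ nor $\beta$ sum to at
most $C_3/R$. By \eqref{eq:r} and \eqref{eq:ab}, the remaining terms are
\[
O(\alpha h^{-d}+\beta r+\alpha\beta r)=O(h).
\]
Since $C_3$ is absolute, we may take $R\ge3C_3/\delta$ in Step 1. Combining
\eqref{eq:qt}, \eqref{eq:lim} and \eqref{eq:err}, we find that $q(\sigma-\tau)$
is within $2\delta/3+o(1)$ of $\mathcal C$. This contradicts Lemma
\ref{lem:local}.
\end{proof}

\subsection{The main theorems}

Put $c=10^{-6}$ and $m_0=10^6$. For $m\ge m_0$ we use the parameter
\[
k=k(m):=\lfloor m/12240\rfloor-1 .
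\]
Direct calculation gives
\begin{equation}\label{eq:count}
1530J<m,\qquad N<m,\qquad\binom{N+2}{2}>m,\qquad\frac{k}{20}-1>cm .
\end{equation}

\begin{theorem}\label{th:main}
For each $m\ge m_0$ there is a polytope $S\subseteq\RR^m$ with the following
properties.
\begin{enumerate}[\upshape(i)]
\item The set
\[
\K=\Big\{x\in\RR^m\ \Big|\ 1+\sum_{i=1}^mx_i(y_i^4-1)\ge0,\ \ \forall y\in S\Big\}
\]
is compact, has the Slater point $0$, and satisfies $\sd(\K,\eps)\ge\eps^{-cm}$
for all sufficiently small $\eps$.
\item The same lower bound holds for
$\mathbf C=\operatorname{conv}\{(y_1^4,\ldots,y_m^4)\mid y\in S\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $d=4$, and take $Q$ from Proposition \ref{prop:main}. By Lemma
\ref{lem:dim} and \eqref{eq:count}, there are affine functions
$\ell_1,\ldots,\ell_m$ on $\RR^N$ such that $1,\ell_1^4,\ldots,\ell_m^4$ are
linearly independent and their span contains $\mathcal E$. Scale each $\ell_i$ so
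that $\ell_i^4$ has mean one on $V$. Put $\ell=(\ell_1,\ldots,\ell_m)$ and
$S=\ell(V)$, and write $p(x,y)=1+\sum_ix_i(y_i^4-1)$.

(i) For $x\ne0$, the polynomial $\sum_ix_i(\ell_i^4-1)$ is nonzero and has mean
zero on $V$, so it takes a negative value there. Thus $\K$ has no recession
direction and is compact. Also $p(0,y)=1$.

Let $\mu(v')$ be the mean of $P_{v'}$ on $V$. It is positive and bounded on $V'$.
There is a unique $x_{v'}\in\RR^m$ with
\[
P_{v'}(v)=\mu(v')\,p(x_{v'},\ell(v)).
\]
This point depends rationally on $v'$, and it lies in $\K$ because $P_{v'}\ge0$.

Apply Lemma \ref{lem:fact} to the points $x_{v'}$ and the affine functions
$p(\cdot,\ell(v))$. Multiply the factor indexed by $v'$ by $\mu(v')$. This gives
a factorization of $P_{v'}(v)$ of size $\sd(\K,\eps)+1$ with error at most
$C\eps$. By Proposition \ref{prop:main},
\[
\sd(\K,\eps)+1>(C\eps)^{1-k/20}
\]
for small $\eps$. The strict inequality $k/20-1>cm$ absorbs the constants.

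(ii) Write $P_{v'}(v)=L_{v'}(\ell_1(v)^4,\ldots,\ell_m(v)^4)$ with $L_{v'}$
affine. The functions $L_{v'}$ are nonnegative on $\mathbf C$, and their
coefficients are polynomials in $v'\in V'$. Apply Lemma \ref{lem:fact} and
Proposition \ref{prop:main} as before.
\end{proof}

\begin{theorem}\label{th:lp}
For each $m\ge m_0$ there are symmetric matrices $M_1,\ldots,M_m$ of size at most
$m$ such that
\[
\K=\Big\{x\in\RR^m\ \Big|\ I+\sum_{i=1}^mx_iM_i\succeq0\Big\}
\]
is compact and $\lp(\K,\eps)\ge\eps^{-cm}$ for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
Take $d=2$. Using $\tilde v=(1,v)$, identify polynomials of degree at most two in
$v$ with symmetric matrices of size $N+1$. By Lemma \ref{lem:dim} and
\eqref{eq:count}, there are linearly independent traceless matrices
$M_1,\ldots,M_m$ that, together with $I$, span a space containing $\mathcal E$. A
nonzero traceless matrix is not positive semidefinite, so $\K$ is compact.

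The matrix of $P_{v'}$ is positive semidefinite and nonzero. It therefore equals
\[
\mu(v')\Big(I+\sum_i(x_{v'})_iM_i\Big),
\]
where $\mu$ is positive and bounded and $x_{v'}\in\K$. Apply the diagonal version
of Lemma \ref{lem:fact} to these points and to the affine functions
$x\mapsto\tilde v^{\mathsf T}(I+\sum_ix_iM_i)\tilde v$. The linear case of
Proposition \ref{prop:main} finishes the proof as above.
\end{proof}

\subsection{More discussions}

The sets in both theorems do not depend on $\eps$. The bounds cover inner and
outer approximations, whatever the method of construction. In Theorem
\ref{th:main} there is no restriction on block sizes.

The polynomial $p$ in Theorem \ref{th:main} is affine in $x$ and separable in
$y$, so the difficulty comes from the way the polytope $S$ couples the
coordinates. If $S$ were a product of intervals, $\K$ would be a polyhedron.

We have determined only the order of the worst-case exponent. The proof does not
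give the best constant, does not estimate how small $\eps$ must be in terms of
$m$, and says nothing about small $m$ or $n$.

\section{SDP relaxations of convex semi-infinite polynomial
programming}\label{sec:sdp}

\subsection{General case}

Consider minimizing a linear function $f$ over $\K$. Relaxations such as those of
\citet{GS} replace $\K$ by a set $\Lambda$ of the form \eqref{eq:sdr} that does
not depend on $f$. Say that $\Lambda$ has \emph{accuracy $\eps$} if
\[
\Big|\inf_\Lambda f-\inf_\K f\Big|\le\eps
\quad\text{for every linear $f$ with $|\nabla f|=1$}.
\]

\begin{cor}\label{cor:relax}
Let $m\ge m_0$, and let $\K,\mathbf C$ be as in Theorem \ref{th:main}. For all
sufficiently small $\eps$, every set of the form \eqref{eq:sdr} with accuracy
$\eps$ for $\K$, or for $\mathbf C$, has size at least $(2\eps)^{-cm}$.
\end{cor}

\begin{proof}
The Hausdorff distance between compact convex sets is the uniform distance
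between their support functions on the unit sphere. Hence the closure of
$\Lambda$ is an $\eps$-approximation, and $\Lambda$ is a $2\eps$-approximation.
\end{proof}

Linear optimization over $\mathbf C$ is the problem
$\min_{y\in S}\sum_ix_iy_i^4$. This is the lower level problem that tests whether
$x\in\K$. Moreover, $\mathbf C$ is a coordinate projection of the convex hull of
\[
\{(y,u,z)\in\RR^{3m}\mid y\in S,\ u_i=y_i^2,\ z_i=u_i^2\ \ (1\le i\le m)\}.
\]
Projection increases neither size nor error. So an exponent linear in the number
of variables is also unavoidable, in the worst case, for convex hulls of compact
sets defined by finitely many linear and quadratic constraints.

\subsection{S.O.S-Convex case}

A polynomial is \emph{s.o.s-convex} if its Hessian equals $H^{\mathsf T}H$ for a
polynomial matrix $H$. Let $\mathscr K(m,n)$ be the class of compact sets
\eqref{eq:K} for which $-p(\cdot,y)$ is s.o.s-convex for every $y\in S$ and a
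Slater point exists, that is, a point $x_0$ with $p(x_0,\cdot)>0$ on $S$. Define
\[
\gamma(m,n)=\sup_{\K\in\mathscr K(m,n)}\ \limsup_{\eps\to0}
\frac{\log\sd(\K,\eps)}{\log(1/\eps)} .
\]

We use the Jensen inequality of \citet[Theorem 2.6]{Las09b}. Let $\mathscr L$ be
a linear functional on the polynomials of degree at most $2D$ that is nonnegative
on squares and has $\mathscr L(1)=1$. Then every s.o.s-convex $f$ of degree at
most $2D$ satisfies
$f(\mathscr L(x_1),\ldots,\mathscr L(x_m))\le\mathscr L(f)$.

\begin{theorem}\label{th:sos}
If $m,n\ge m_0$, then
\[
c\min\{m,n\}\le\gamma(m,n)\le\min\Big\{\frac{m-1}2,\ n\Big\}.
\]
The lower bound already holds for systems that are affine in $x$ and whose index
set is a box.
\end{theorem}

\begin{proof}
For the lower bound, take $d=4$ and $k=k(\min\{m,n\})$. Let
$S=V\times[0,1]^{n-N}$, and regard $\mathcal E$ as a space of polynomials on $S$.
Choose linearly independent polynomials $\pi_1,\ldots,\pi_m$ with mean zero on
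$S$ that, together with $1$, span a space containing $\mathcal E$. The proof of
Theorem \ref{th:main}(i) applies to $p=1+\sum_ix_i\pi_i(y)$. It gives the
exponent $k/20-1>c\min\{m,n\}$.

The upper bound $(m-1)/2$ is Theorem \ref{th:dudley}. The upper bound $n$ follows
by the usual discretization. Let $\K\subseteq R_0\B$, and let
$S_\eps\subseteq S$ be an $\eps$-net with $O(\eps^{-n})$ points. Put
\[
\Lambda=\{x\in R_0\B\mid p(x,y)\ge0,\ \ \forall y\in S_\eps\}\supseteq\K .
\]
Fix $D\ge1$ with $2D\ge\deg_xp$. By Jensen's inequality, $\Lambda$ is the set of
points $(\mathscr L(x_1),\ldots,\mathscr L(x_m))$, where $\mathscr L$ is as above
and satisfies
\[
\mathscr L(R_0^2-|x|^2)\ge0,\qquad\mathscr L(p(\cdot,y))\ge0\quad(y\in S_\eps).
\]
This is a semidefinite representation of size $O(\eps^{-n})$.

If $x\in\Lambda$, then $p(x,\cdot)\ge-C\eps$ on $S$. Let $x_0$ be a Slater point,
so that $\min_Sp(x_0,\cdot)>0$. By concavity in $x$, the point
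$(1-\theta)x+\theta x_0$ lies in $\K$ for some $\theta=O(\eps)$. Hence $\Lambda$
is an $O(\eps)$-approximation of $\K$.
\end{proof}

\end{document}
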